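\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{result}{Result}[section]

\title{On the Minimax Rate for Conditional Modes\\ in High-dimensional Linear Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax rates for the conditional mode and the conditional density when the conditional quantiles are linear in $p$ covariates and $p$ grows with the sample size $n$.
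If the covariates are uniform on a known convex body and the conditional density has three bounded derivatives, the rate for the mode is $\sqrt{p/n}+p^{1/14}n^{-2/7}$, whatever the body.
Thus, once $p\ge\sqrt n$, the modal function can be estimated at the parametric rate, although it need not be linear.
A method based on convex programs attains this rate and adapts to the smoothness.
Methods that ignore the covariate domain, as the existing ones do, cannot improve on $(p/n)^{2/7}$ uniformly over convex bodies.
We also give the minimax rate for every design with sub-exponential marginals, and for $p\gg n$ on the cube when only the median coefficient is sparse.
\end{abstract}

\section{Introduction}

\textit{Modal regression} predicts a response by its most likely value given the covariates.
It is used in statistics and econometrics when the response is so skewed or heavy-tailed that its mean says little about a typical observation~\cite{lee,kemp,yao,chen}.
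The two classical approaches each have a drawback.
Nonparametric estimators~\cite{chen} deteriorate quickly with the number $p$ of covariates, and linear modal regression~\cite{kemp,yao} requires non-convex optimization.

Ohta and Hara~\cite{ohta} proposed a third approach, aimed at large $p$.
They assumed that all conditional quantiles are linear, fitted many quantile regressions, and located the mode where the fitted quantiles are most closely spaced.
Ota, Kato and Hara~\cite{ota} derived the limit distribution of this estimator.
Zhang, Kato and Ruppert~\cite{zhang} and Finn and Horta~\cite{finn} studied smoothed versions.
For fixed $p$ and a three times differentiable density, the estimator of~\cite{zhang} has the rate $n^{-2/7}$, which cannot be improved even without covariates~\cite{romano}.

Two questions behind this approach remain.
The first is how the best possible error depends on $p$.
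A smoothed quantile regression with bandwidth $h$ has bias $h^2$ and variance $p/(nh^3)$, which suggests the answer $(p/n)^{2/7}$.
The second is whether linearity of all quantiles, which is a strong assumption, allows anything faster than this ordinary smoothing rate.
Ohta and Hara expected a gain, but the later fixed-$p$ results show none.

In this study, we answer both questions.
Let the conditional density have smoothness $\alpha\ge2$, and let the covariates be uniform on a known convex body $K\subset\R^p$.
We show that, up to logarithmic factors, the minimax error for the modal function is
\begin{align}
\sqrt{\frac pn}\;+\;n^{-\frac{\alpha-1}{2\alpha+1}}\;p^{\frac{(2\alpha-5)_+}{4\alpha+2}}
\label{eq:headline}
\end{align}
\emph{for every $K$}.
For $\alpha\le5/2$, the nonparametric term does not involve $p$.
For $\alpha\ge5/2$ and $p\ge\sqrt n$, the error has the same order as that of a single quantile regression.
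The expected gain therefore exists, and it lies in the dependence on $p$.

Our contributions are threefold.
First, we construct an estimator that attains (\ref{eq:headline}) for every log-concave design on $K$.
It uses only convex programs and a one-dimensional search, and it needs only an upper bound on $\alpha$.
Second, we prove the matching lower bound for each convex body, and we give a formula for the minimax rate under any design with sub-exponential marginals.
Third, we show that no estimator can attain (\ref{eq:headline}) on all convex bodies without using $K$.
All three results hold for the conditional density as well.

The source of the gain is geometric.
Each derivative of the quantile coefficient in the quantile level defines an affine function that is bounded on all of $K$, and in high dimension there are few such functions.
It is known that the domain restricts the coefficients.
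Bondell, Reich and Wang~\cite{bondell} and Szendrei, Bhattacharjee and Schaffer~\cite{szendrei} expressed non-crossing on a cube as an $\ell_1$-type constraint, and Yang and Tokdar~\cite{tokdar} characterized non-crossing on convex domains.
We quantify the effect of such restrictions on rates, using theorems of Bizeul and Klartag~\cite{bk} and of Bourgain and Milman~\cite{bm}.

Section~\ref{sec:prelim} collects the facts on quantile regression and convex bodies that we use.
Section~\ref{sec:method} describes the estimator, and Section~\ref{sec:theory} gives the upper and lower bounds.
Section~\ref{sec:compare} compares them with earlier work.
Section~\ref{sec:ext} treats $p\gg n$, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation}
We observe $n$ independent copies of $(X,Y)\in\R^p\times\R$.
The law $\mu$ of $X$ is carried by a known compact set $K$.
We put $d=p+1$, $Z=(1,X^\top)^\top$, $z=(1,x^\top)^\top$, $\Sigma=\E ZZ^\top$ and $\ell=\log(n\vee p)$.
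The conditional density, distribution function and quantile function are $f(y|x)$, $F(y|x)$ and $Q(\tau|x)$.
Primes denote derivatives in the first argument.
On $\R^d$ we use the usual norms $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ and
\[
\|v\|=(v^\top\Sigma v)^{1/2},\qquad
\Omega(v)=\max_{x\in K}|z^\top v|,\qquad
\Omega^*(\xi)=\max_{\Omega(v)\le1}\xi^\top v .
\]
The sample is split into two halves, with empirical averages $\Pn_1$ and $\Pn_2$.
We write $\hat\Sigma=\Pn_2ZZ^\top$ and $\|v\|_n^2=v^\top\hat\Sigma v$.
The $\epsilon_i$ are independent random signs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Quantile Regression}

Fix $\tau_0\in(0,1/10]$, and let $I_j=[j\tau_0,1-j\tau_0]$ for $j=1,\dots,4$ and $\cT=I_4$.
Let $T\subset I_2$ be a grid of at most $2n$ points, with mesh at most $1/n$, that contains the endpoints of $I_2$ and of $\cT$.
A function computed on $T$ is extended by its value at the nearest grid point to the left.

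The linear quantile model is $Q(\tau|x)=z^\top\beta(\tau)$.
Our pilot is the estimator of Koenker and Bassett~\cite{kb} on the first half of the sample:
\begin{align}
\check\beta(\tau)\in\argmin_{v\in\R^d}\Pn_1\rho_\tau(Y-Z^\top v),
\qquad \rho_\tau(u)=u(\tau-\ind\{u\le0\}),\quad \tau\in T.
\label{eq:qr}
\end{align}

\subsection{Statistical Property of Quantile Regression}

Bounds of the next type are standard; see, for example,~\cite{bccf}.
The assumptions and the conventions on constants are stated in Section~\ref{sec:theory}.

\begin{lemma}
\label{lem:pilot}
Under Assumptions A0--A2, if $p\le n/\ell^5$, then with probability at least $1-2n^{-4}$,
\[
\max_{\tau\in T}\|\check\beta(\tau)-\beta(\tau)\|\le C\ell\sqrt{p/n}.
\]
\end{lemma}

\subsection{Geometric Properties of Convex Domains}

A random vector is \emph{isotropic} if it has mean zero and identity covariance.
Let $\mathbb B$ be the Euclidean unit ball of $\R^p$.
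We quote three results, in which the constants are absolute.

\begin{lemma}
\label{lem:quoted}
Let $S,S'$ be isotropic log-concave vectors in $\R^p$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=24pt]
\item {\rm(Borell; see~\cite[Section 2.4]{bgvv})} For every seminorm $N_0$ and $q\ge1$, $\|N_0(S)\|_{L^q}\le Cq\,\E N_0(S)$.
\item {\rm(Bizeul and Klartag~\cite[Corollary 1.6]{bk})} For every norm $N_0$, $\E N_0(S)\le C\log^2(p+1)\,\E N_0(S')$.
\item {\rm(Bourgain and Milman~\cite{bm})} Every origin-symmetric convex body $D\subset\R^p$ and its polar $D^\circ$ satisfy $\vol(D)\vol(D^\circ)\ge c^p\vol(\mathbb B)^2$.
\end{enumerate}
\end{lemma}

Part (ii) is obtained by comparing both $S$ and $S'$ with a Gaussian vector; the upper half of that comparison is due to Eldan and Lehec.
We use these results through the next lemma, which involves the norm
\[
N(\xi)=\max\bigl\{\Omega^*(\xi),\ (\xi^\top\Sigma^{-1}\xi/d)^{1/2}\bigr\}.
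\]

\begin{lemma}
\label{lem:geom}
Let $K$ be a convex body.
\begin{enumerate}[label=\rm(\roman*),leftmargin=24pt]
\item If $\mu$ has a log-concave density, then for all $m\ge1$ and $q=5\ell$,
\begin{align}
\Bigl\|N\Bigl(\sum_{i=1}^m\epsilon_iZ_i\Bigr)\Bigr\|_{L^q}\le C\ell^3\sqrt m .
\label{eq:rad}
\end{align}
\item If $\mu$ is uniform on $K$, there are $16^p$ vectors $v$ with $\Omega(v)\le1$, $\|v\|\le p^{-1/2}$ and pairwise distances $\|v-v'\|\ge cp^{-1/2}$.
\end{enumerate}
\end{lemma}

Part (i) says that the set $\{\Omega\le1\}$ is statistically no larger than an $\ell_1$-ball, up to logarithms.
Part (ii) says that it is no smaller than a Euclidean ball of radius $p^{-1/2}$.
These two balls lead to the same rate for the mode, and this is why (\ref{eq:headline}) does not depend on $K$.

\section{Proposed Modal Regression Method}
\label{sec:method}

As in~\cite{ohta}, we start from $f(Q(\tau|x)|x)=1/Q'(\tau|x)$.
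The density is determined by $\beta'$, and the modal level is a zero of $z^\top\beta''$.
We therefore estimate $\beta^{(k)}$ for $k=1,2$.

Let $\kappa$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\bar\alpha$, where $\bar\alpha\ge\alpha$ is an integer.
Write $\kappa_h=h^{-1}\kappa(\cdot/h)$.
We first smooth the pilot,
\begin{align}
\tilde Q(u|x)=z^\top(\kappa_b*\check\beta)(u),\qquad b^3=\ell^2\sqrt{p/n},\qquad u\in I_3,
\label{eq:smooth}
\end{align}
and replace each response in the second half of the sample by the curve
\begin{align}
W(u)=\tilde Q(u|X)+\tilde Q'(u|X)\bigl(u-\ind\{Y\le\tilde Q(u|X)\}\bigr).
\label{eq:W}
\end{align}
This is a conditional form of the recentered influence function of a quantile~\cite{firpo}; related pseudo-outcomes appear in~\cite{kallus}.
We shall show that the conditional mean of $W$ is close to $Q$ together with its first two derivatives in $u$.

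Next we separate the scales, as in wavelet shrinkage~\cite{dj}.
Let $h_j=2^{-j}\tau_0$, and let $J$ be the first index with $h_J\le n^{-1/2}$.
Put $\psi_0=\kappa_{h_0}$ and $\psi_j=\kappa_{h_j}-\kappa_{h_{j-1}}$ for $j\ge1$.
For $\tau\in\cT$, define
\[
V_{kj}(\tau)=(\psi_j^{(k)}*W)(\tau),\quad
\theta_{kj}(\tau)=(\psi_j*\beta^{(k)})(\tau),\quad
\lambda_{kj}=\ell^4(nh_j^{2k-1})^{-1/2}.
\]
We estimate $\theta=\theta_{kj}(\tau)$ by regressing $V=V_{kj}(\tau)$ on $Z$, with $\lambda=\lambda_{kj}$:
\begin{align}
\theta^{\rm pen}&\in\argmin_{\vartheta}\ \tfrac12\Pn_2(V-Z^\top\vartheta)^2+\lambda\,\Omega(\vartheta),
\label{eq:pen}\\
\hat\theta&=\argmin_\vartheta\bigl\{\|\vartheta-\theta^{\rm pen}\|_n:\ \|\vartheta-\theta^{\rm LS}\|_n\le\lambda\sqrt d\bigr\}.
\label{eq:proj}
\end{align}
Here $\theta^{\rm LS}=\hat\Sigma^{-1}\Pn_2ZV$ is the least squares estimator.
The penalty is the largest absolute fitted value on the domain.
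For $K=[-1,1]^p$, it is the $\ell_1$-norm and (\ref{eq:pen}) is the Lasso.
Algorithm~\ref{alg} assembles the estimators.

\begin{algorithm}[t]
\caption{Modal Regression with a Domain Penalty}
\label{alg}
\begin{algorithmic}
\REQUIRE Data, domain $K$, evaluation point $(x,y)$
\ENSURE Mode estimate $\hat m(x)$, density estimate $\hat f(y|x)$
\STATE Compute the pilot (\ref{eq:qr})--(\ref{eq:smooth}) and the curves (\ref{eq:W})
\FOR{$k\in\{1,2\}$ and $\tau\in T\cap\cT$}
\STATE $\hat\beta_k(\tau)\leftarrow\sum_{j=0}^J\hat\theta_{kj}(\tau)$, with $\hat\theta_{kj}(\tau)$ from (\ref{eq:pen})--(\ref{eq:proj})
\ENDFOR
\STATE $\hat\tau\leftarrow\argmin_{\tau\in T\cap\cT}\int_{4\tau_0}^\tau z^\top\hat\beta_2(u)\,du$
\STATE $\hat m(x)\leftarrow z^\top\check\beta(\hat\tau)$
\STATE $\hat u\leftarrow\argmin_{\tau\in T\cap\cT}|z^\top\check\beta(\tau)-y|$
\STATE $\hat f(y|x)\leftarrow1/\max\{z^\top\hat\beta_1(\hat u),\,1/\ell\}$
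\end{algorithmic}
\end{algorithm}

The algorithm solves $O(n\log n)$ convex programs, and evaluating $\Omega$ amounts to linear optimization over $K$.
Hence, like the method of~\cite{ohta}, it has no dependence on starting values.
It does not use $\mu$ or $\alpha$.

\section{Theoretical Analyses}
\label{sec:theory}

This section gives upper bounds for Algorithm~\ref{alg} and then the minimax rates.
Each theorem is followed by an overview of its proof.
The full proofs are in the Appendix.

Fix $\alpha\ge2$ and $L\ge L_0$, where $L_0=L_0(\alpha,\tau_0)$ is a sufficiently large constant.
A function has $C^\alpha$-norm at most $L$ if its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and the last of them is H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$.

\begin{assumption}
Conditions A1--A3 below are required for every $x\in K$.
\begin{enumerate}[leftmargin=24pt]
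\item[\rm A0.] $\Sigma$ is invertible, and $\|Z^\top v\|_{L^q}\le Lq\|v\|$ for all $v\in\R^d$ and $q\ge2$.
\item[\rm A1.] $Y$ has a density given $X=x$, and $Q(\tau|x)=z^\top\beta(\tau)$ for $\tau\in(0,1)$.
\item[\rm A2.] On $I_1$, the function $Q'(\cdot|x)=1/f(Q(\cdot|x)|x)$ is at least $1/L$ and has $C^\alpha$-norm at most $L$.
\item[\rm A3.] $f(\cdot|x)$ has a unique global mode $m(x)=Q(\tau_m(x)|x)$ with $\tau_m(x)\in\cT$, and $Q'(\tau|x)-Q'(\tau_m(x)|x)\ge(\tau-\tau_m(x))^2/L$ for $\tau\in\cT$.
\end{enumerate}
\end{assumption}

Assumption A0 holds for every log-concave design, by Lemma~\ref{lem:quoted}(i).
Assumption A2 says that, on the central range, the density is bounded above and below and has smoothness $\alpha$.
With $\alpha=3$, it corresponds to the smoothness condition that~\cite{ota,zhang} impose on the whole covariate support.
Assumption A3 says that the mode is non-degenerate.
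The level $\tau_m(x)$ may vary with $x$, so $m$ is in general nonlinear.

The constants $c,C>0$ depend only on $(\alpha,L,\tau_0,\kappa)$.
All results are for $n\ge n_0$, where $n_0$ depends on the same quantities.
In particular, none of these depends on $p$, $K$ or $\mu$.

We measure errors at a new covariate $X\sim\mu$:
\begin{align*}
\cL_1&=\Bigl\|\sup_{\tau\in\cT}\bigl|\hat f(Q(\tau|X)|X)-f(Q(\tau|X)|X)\bigr|\Bigr\|_{L^2(\mu)},\\
\cL_2&=\|\hat m(X)-m(X)\|_{L^2(\mu)}.
\end{align*}
The \emph{minimax error} $\cM_k(\mu,K)$ is the infimum of the numbers $r$ for which some estimator has $P(\cL_k>r)\le1/4$ under every law that has design $\mu$ and satisfies A1--A3.
For $k=1,2$, define
\begin{align}
a_k=\frac{\alpha+1-k}{2\alpha+1},\qquad
r_k=\sqrt{\frac pn}+n^{-a_k}p^{(2a_k-1/2)_+}.
\end{align}
Note that $0<a_k<1/2$ and that $r_2$ is the rate (\ref{eq:headline}).

\subsection{Convergence of the Conditional Density Estimator $\hat f$}

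The next lemma reduces the problem to linear mean regression.
Its point is that the error $R$ caused by the pilot is not inflated by a negative power of $h_j$, although $V_{kj}$ involves $k$ derivatives.
This is what allows $p$ to be almost as large as $n$.

\begin{lemma}
\label{lem:red}
Assume A0--A2.
Let $n^{-1/2}\le b^3\le2\ell^{-1/2}$, and fix a pilot with $\max_{\tau\in T}\|\check\beta(\tau)-\beta(\tau)\|\le Cb^3/\ell$.
There is a set $K_0\subset K$ with $\mu(K_0)\ge1-n^{-5}$ such that, for $k=1,2$, $j\le J$, $\tau\in\cT$ and $X\in K_0$,
\[
V_{kj}(\tau)=Z^\top\theta_{kj}(\tau)+R(X)+\zeta,\qquad \E[\zeta|X]=0,
\]
where
\[
\Omega(\theta_{kj}(\tau))\le Ch_j^{\alpha+1-k},\quad |R|\le Cb^3,\quad
|\zeta|\le Ch_j^{-k},\quad \E[\zeta^2|X]\le Ch_j^{1-2k}.
\]
\end{lemma}

\begin{theorem}[Error rate of $\hat f$]
\label{th:f}
Let $\mu$ have a log-concave density on a convex body $K$.
Assume A1--A3 and $p\le n/\ell^5$.
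Then Algorithm~\ref{alg} satisfies $\cL_1\le C\ell^7r_1$ with probability at least $1-1/n$.
\end{theorem}

\paragraph{Proof Overview}
By Lemma~\ref{lem:geom}(i), the noise $\Pn_2\zeta Z$ is dominated by the penalty.
At scale $h$, with $\gamma=\alpha+1-k$, the error of $\hat\theta$ is then of order
\[
b^3+\min\bigl\{h^\gamma,\ \sqrt{\lambda h^\gamma},\ \lambda\sqrt d\bigr\}.
\]
The middle term is the familiar rate for $\ell_1$-balls~\cite{rwy}, here valid for every convex domain.
Maximizing over $h$ gives $r_k$.
Without the middle term, it would give $(p/n)^{a_k}$.

\subsection{Convergence of the Conditional Mode Estimator $\hat m$}

\begin{theorem}[Error rate of $\hat m$]
\label{th:m}
Under the conditions of Theorem~\ref{th:f}, Algorithm~\ref{alg} satisfies $\cL_2\le C\ell^6r_2$ with probability at least $1-1/n$.
\end{theorem}

\paragraph{Proof Overview}
We use the same bound with $k=2$.
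By A3, $|\hat\tau-\tau_m(x)|$ is at most $L$ times the uniform error in $Q''(\cdot|x)$.

\subsection{Minimax Rates}

Our main result is that these rates are optimal on each convex body.

\begin{theorem}[Minimax rate on every convex body]
\label{th:main}
Let $K\subset\R^p$ be any convex body, let $\mu$ be uniform on $K$, and let $1\le p\le n/\ell^5$.
Then, for $k=1,2$,
\[
c\,r_k\le\cM_k(\mu,K)\le C\ell^7r_k .
\]
\end{theorem}

\paragraph{Proof Overview}
We add a bump of width $h$ to the logistic quantile function, with height proportional to $z^\top v$, where $v$ ranges over the vectors of Lemma~\ref{lem:geom}(ii).
These laws cannot be told apart when $h^{2\alpha+1}$ is of order $p^2/n$, which gives $n^{-a_k}p^{2a_k-1/2}$.
Bumps that do not depend on $x$ give $n^{-a_k}$, and location shifts give $\sqrt{p/n}$.

\medskip
The same reduction gives the rate for all designs that satisfy A0, including discrete designs and non-convex domains.
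For $0<t\le1$, let $H(t)$ be the logarithm of the largest number of points in $\{v:\Omega(v)\le1,\ \|v\|\le t\}$ with pairwise $\|\cdot\|$-distances at least $t/8$.
Put
\begin{align}
\eta_k=\sqrt{\frac pn}+\sup_{0<t\le1}t^{1-2a_k}\Bigl(\frac{H(t)}n\Bigr)^{a_k}.
\end{align}

\begin{theorem}[Minimax rate for a general design]
\label{th:general}
If $(\mu,K)$ satisfies A0 and $1\le p\le n/\ell^5$, then, for $k=1,2$,
\[
c\,\eta_k\le\cM_k(\mu,K)\le C\ell^5\eta_k .
\]
\end{theorem}

\paragraph{Proof Overview}
We apply the metric entropy method (see~\cite{yb}) at each scale of Lemma~\ref{lem:red}.
For the upper bound, (\ref{eq:pen})--(\ref{eq:proj}) are replaced by least squares over a net.
Unlike Algorithm~\ref{alg}, this estimator uses $\Sigma$, $\alpha$ and $L$, and it is not computationally efficient.

\section{Comparisons of Error Rates to Existing Methods}
\label{sec:compare}

We compare our results with the two representative analyses of quantile-based modal regression.
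Both take $\alpha=3$, and we state them for fixed $p$.

\begin{result}[Difference quotients~\cite{ota}]
Under regularity conditions, if $nh^5\to\infty$ and $nh^8\to0$, then $\hat m(x)-m(x)=O_p((nh^2)^{-1/3})$.
\end{result}

\begin{result}[Kernel smoothing~\cite{zhang}]
Under regularity conditions, if $h\to0$ and $nh^5/\log n\to\infty$, then $\hat m(x)-m(x)=O_p(h^2+(nh^3)^{-1/2})$.
\end{result}

First, consider fixed $p$.
The best rates in these results are nearly $n^{-1/4}$ and $n^{-2/7}$, and the latter is shared by linear modal regression~\cite{kemp,yao}.
The preprint~\cite{ohta}, which~\cite{ota} supersedes, had suggested a rate close to $n^{-1/3}$.
By Theorem~\ref{th:main}, that exponent is attainable uniformly over our class only if $\alpha\ge4$.

Second, let $p$ grow.
Zhang et al.~\cite{zhang} extend their inference results to this case.
The asymptotic variance of their estimator is of order $z^\top\Sigma^{-1}z/(nh^3)$, which averages to $d/(nh^3)$ and points to the rate $(p/n)^{2/7}$.
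None of the estimators in~\cite{ohta,ota,zhang,finn} uses $K$.
The next theorem shows that, for this reason, no analysis of them can give a polynomially better bound on all convex bodies.

\begin{theorem}[The domain must be used]
\label{th:blind}
Let $2\le p\le n$ and $k\in\{1,2\}$.
There is a family of convex bodies $K_u\subset\R^p$, all rotations of one another, with the following property.
For every estimator that is not given $u$, there are a $u$ and a law satisfying A1--A3, with $X$ uniform on $K_u$, under which
\[
P\bigl(\cL_k\ge c\,\ell^{-1}(p/n)^{a_k}\bigr)\ge1/2 .
\]
\end{theorem}

\paragraph{Proof Overview}
$K_u$ is a ball with two small caps removed in the directions $\pm u$.
The covariates reveal almost nothing about $u$, and a bump in the direction $u$ may be nearly as high as a bump that does not depend on $x$.

\medskip
If $p=n^\nu$ for any $\nu\in(0,1)$, then $r_k$ is smaller than this lower bound by a power of $n$.
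Table~\ref{tab} lists the main cases.
Theorem~\ref{th:blind} also shows the limit of our results.
The gain comes from assuming A1 and A2 on all of $K$, including regions where no covariate is observed.

\begin{table}[t]
\centering
\caption{Rates for uniform designs on convex bodies, up to logarithms.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
 & Lower bound & Minimax rate & Parametric\\[-3pt]
 & without $K$ & given $K$ & when\\ \hline
Mode, $\alpha=2$ & $(p/n)^{1/5}$ & $\sqrt{p/n}+n^{-1/5}$ & $p\ge n^{3/5}$\\
Mode, $\alpha=3$ & $(p/n)^{2/7}$ & $\sqrt{p/n}+p^{1/14}n^{-2/7}$ & $p\ge n^{1/2}$\\
Density, $\alpha=2$ & $(p/n)^{2/5}$ & $\sqrt{p/n}+p^{3/10}n^{-2/5}$ & $p\ge n^{1/2}$
\end{tabular}
\end{table}

\section{An Extension to Sparse Modal Regression}
\label{sec:ext}

For $p\gg n$, Ohta and Hara~\cite{ohta} obtained consistency from $\ell_1$-penalized quantile regression~\cite{bc}, assuming that $\beta(\tau)$ is sparse at every level.
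On the cube, sparsity at one level is enough, and the optimal rate can be found.

If $p\le\sqrt n$, we use Algorithm~\ref{alg} as it stands.
If $p>\sqrt n$, we make three changes, given a sparsity bound $s$.
We add the penalty $\ell n^{-1/2}|v|_1$ to (\ref{eq:qr}).
We take $b^3=\ell^2(\sqrt{s/n}+n^{-1/4})$.
Finally, we solve (\ref{eq:pen}) subject to $|\vartheta|_1\le\ell$ and set $\hat\theta=\theta^{\rm pen}$.

\begin{theorem}[Minimax rate with a sparse median]
\label{th:sparse}
Let $K=[-1,1]^p$, and assume A0--A3 and $\Sigma\succeq I/L$.
Suppose that $\beta(1/2)$ has at most $s$ nonzero entries, where $1\le s\le p$ and $\ell^5(s+\sqrt n)\le n$.
Put
\[
r_k^{(s)}=\sqrt{\frac sn}+n^{-a_k}\,(p\wedge\sqrt n)^{(2a_k-1/2)_+}.
\]
Then the above estimator satisfies $\cL_k\le C\ell^7r_k^{(s)}$ with probability at least $1-1/n$.
If $\mu$ is uniform on $K$, the minimax error over this class is at least $c\,r_k^{(s)}$.
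\end{theorem}

\paragraph{Proof Overview}
By A2, $|\beta(\tau)-\beta(1/2)|_1\le L$.
Thus every $\beta(\tau)$ is approximately sparse, and the penalized pilot meets the requirement of Lemma~\ref{lem:red}.

\medskip
For $\alpha\ge5/2$ and $p\ge\sqrt n$, the rate for the mode is $\sqrt{s/n}+n^{-1/4}$.
The upper bound needs neither log-concavity nor Lemma~\ref{lem:quoted}(ii), and it covers binary covariates.

\section{Conclusion}
\label{sec:conclusion}

We found the minimax rates for the conditional mode and density under linear quantile regression in growing dimension.
For uniform designs they are the same on all convex bodies, and they are attained by convex programming.
When $p$ is a power of $n$, they are polynomially faster than what can be guaranteed without using the domain.
Our upper and lower bounds differ by logarithmic factors, which we have not optimized.
The tuning constants were chosen for the proofs, and we have not studied the method numerically.

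\begin{thebibliography}{99}\small
\bibitem{bc} A.~Belloni and V.~Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.}, 39, 2011.
\bibitem{bccf} A.~Belloni, V.~Chernozhukov, D.~Chetverikov, and I.~Fern\'andez-Val. Conditional quantile processes based on series or many regressors. \emph{J. Econometrics}, 213, 2019.
\bibitem{bk} P.~Bizeul and B.~Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
\bibitem{bondell} H.~D. Bondell, B.~J. Reich, and H.~Wang. Noncrossing quantile regression curve estimation. \emph{Biometrika}, 97, 2010.
\bibitem{bm} J.~Bourgain and V.~D. Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Invent. Math.}, 88, 1987.
\bibitem{bgvv} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
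\bibitem{chen} Y.-C. Chen, C.~R. Genovese, R.~J. Tibshirani, and L.~Wasserman. Nonparametric modal regression. \emph{Ann. Statist.}, 44, 2016.
\bibitem{dj} D.~L. Donoho and I.~M. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.}, 26, 1998.
\bibitem{finn} E.~S. Finn and E.~Horta. Convolution mode regression. arXiv:2412.05736, 2024.
\bibitem{firpo} S.~Firpo, N.~M. Fortin, and T.~Lemieux. Unconditional quantile regressions. \emph{Econometrica}, 77, 2009.
\bibitem{kallus} N.~Kallus and M.~Oprescu. Robust and agnostic learning of conditional distributional treatment effects. In \emph{AISTATS}, 2023.
\bibitem{kemp} G.~C.~R. Kemp and J.~M.~C. Santos Silva. Regression towards the mode. \emph{J. Econometrics}, 170, 2012.
\bibitem{kb} R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46, 1978.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
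\bibitem{lee} M.-J. Lee. Mode regression. \emph{J. Econometrics}, 42, 1989.
\bibitem{ohta} H.~Ohta and S.~Hara. On estimation of conditional modes using multiple quantile regressions. arXiv:1712.08754, 2017.
\bibitem{oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem{ota} H.~Ota, K.~Kato, and S.~Hara. Quantile regression approach to conditional mode estimation. \emph{Electron. J. Stat.}, 13, 2019.
\bibitem{rwy} G.~Raskutti, M.~J. Wainwright, and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{romano} J.~P. Romano. On weak convergence and optimality of kernel density estimates of the mode. \emph{Ann. Statist.}, 16, 1988.
\bibitem{szendrei} T.~Szendrei, A.~Bhattacharjee, and M.~E. Schaffer. Fused LASSO as non-crossing quantile regression. arXiv:2403.14036, 2024.
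\bibitem{yb} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\bibitem{tokdar} Y.~Yang and S.~T. Tokdar. Joint estimation of quantile planes over arbitrary predictor spaces. \emph{J. Amer. Statist. Assoc.}, 112, 2017.
\bibitem{yao} W.~Yao and L.~Li. A new regression model: modal linear regression. \emph{Scand. J. Stat.}, 41, 2014.
\bibitem{zhang} T.~Zhang, K.~Kato, and D.~Ruppert. Bootstrap inference for quantile-based modal regression. \emph{J. Amer. Statist. Assoc.}, 118, 2023.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

Throughout, $q=5\ell$.
When $k$ is fixed, we write $a=a_k$ and $\gamma=\alpha+1-k\ge1$.
By Markov's inequality, any random variable $U$ satisfies
\begin{align}
P(|U|>e\|U\|_{L^q})\le n^{-5}.
\label{eq:markov}
\end{align}
By A0, any $m\le2n$ fixed vectors satisfy
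\begin{align}
\Bigl\|\max_{i\le m}|Z^\top v_i|\Bigr\|_{L^q}\le m^{1/q}Lq\max_i\|v_i\|\le C\ell\max_i\|v_i\|.
\label{eq:max}
\end{align}
Also $\E(Z^\top v)^2\ind\{|Z^\top v|>t\}\le t^{-2}(4L\|v\|)^4$, so that
\begin{align}
\E(Z^\top v)^2\ind\{|Z^\top v|\le t\}\ge\|v\|^2/2\qquad\text{if }\|v\|\le ct.
\label{eq:trunc}
\end{align}
By A2, $Q''(\cdot|x)$ is $L$-Lipschitz on $I_1$.
On $Q(I_1|x)$ we have $1/L\le f\le L$, and $f'=-(Q''/Q'^3)\circ F$ is bounded by $C$ and $C$-Lipschitz.
We use the symmetrization and contraction inequalities for $L^q$-norms from \cite[Lemma 6.3, Theorems 4.4 and 4.12]{lt}.

\subsection*{Proof of Lemma~\ref{lem:pilot}}

\begin{proof}
Fix $\tau\in T$, and let $\Phi_u=\rho_\tau(Y-Z^\top\beta(\tau)-Z^\top u)-\rho_\tau(Y-Z^\top\beta(\tau))$.
Then
\[
\E[\Phi_u|X]=\int_0^{Z^\top u}\{F(Q(\tau|X)+y|X)-\tau\}\,dy
\ge\frac{(Z^\top u)^2}{2L}\ind\{|Z^\top u|\le\tau_0/L\}.
\]
By (\ref{eq:trunc}),
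\begin{align}
\E\Phi_u\ge\|u\|^2/(4L)\qquad\text{if }\|u\|\le c.
\label{eq:curv}
\end{align}
Since $\rho_\tau$ is 1-Lipschitz, symmetrization and contraction give, for every bounded set $\mathcal C$,
\begin{align}
\Bigl\|\sup_{u\in\mathcal C}|\Pn_1\Phi_u-\E\Phi_u|\Bigr\|_{L^q}
\le4\Bigl\|\sup_{u\in\mathcal C}|u^\top\Pn_1\epsilon Z|\Bigr\|_{L^q}.
\label{eq:contr}
\end{align}
By A0 and Bernstein's inequality, each coordinate of $\Sigma^{-1/2}\Pn_1\epsilon Z$ has $L^q$-norm at most $Cq/\sqrt n$.
By Minkowski's inequality in $L^{q/2}$, the right side of (\ref{eq:contr}) is at most $Ct\ell\sqrt{d/n}$ for $\mathcal C=\{\|u\|\le t\}$.

Let $t$ be a large constant multiple of $\ell\sqrt{d/n}$, which tends to zero.
By (\ref{eq:markov}) and (\ref{eq:curv}), with probability at least $1-n^{-5}$, the convex function $u\mapsto\Pn_1\Phi_u$ is positive on the boundary of $\mathcal C$.
It vanishes at $0$, so its minimizers lie in $\mathcal C$.
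A union bound over $T$ finishes the proof.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:geom}}

\begin{proof}
Both claims are invariant under affine changes of $x$.
We may therefore assume that $X$ is isotropic, so that $\Sigma=I$ and $0\in K$.

(i) Let $z_0=(1,0,\dots,0)^\top$ and $N_0(y)=N((0,y^\top)^\top)$ for $y\in\R^p$.
We have $\Omega^*(z)\le1$ for every $x\in K$.
Hence $N(z_0)\le1$, $\E N(Z)\le2$ and $\E N_0(X)\le3$.
Given the signs, $S=m^{-1/2}\sum_i\epsilon_iX_i$ is isotropic, and it is log-concave because convolution preserves log-concavity.
Parts (i) and (ii) of Lemma~\ref{lem:quoted}, with $S'=X$, give $\|N_0(S)\|_{L^q}\le Cq\log^2(p+1)$.
Finally, $N(\sum_i\epsilon_iZ_i)\le|\sum_i\epsilon_i|+\sqrt mN_0(S)$ and $\|\sum_i\epsilon_i\|_{L^q}\le\sqrt{qm}$.

(ii) By Markov's inequality, $K'=K\cap2\sqrt p\,\mathbb B$ has at least $3/4$ of the volume of $K$.
If points $x_i\in K$ are more than $4\sqrt p$ apart, the sets $x_i+K'$ are disjoint subsets of $2K$.
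There are thus at most $\frac43 2^p\le3^p$ such points, and $K$ is covered by $3^p$ balls of radius $4\sqrt p$.
The symmetric convex body $D=K-K+\sqrt p\,\mathbb B$ is then covered by $9^p$ balls of radius $9\sqrt p$.
By Lemma~\ref{lem:quoted}(iii),
\[
\vol(D^\circ)\ge(c_1/\sqrt p)^p\vol(\mathbb B)
\]
for an absolute constant $c_1>0$.
Comparing volumes, a maximal $c_1/(16\sqrt p)$-separated subset of $D^\circ$ has at least $16^p$ points.
Since $D$ contains $K$, $-K$ and $\sqrt p\,\mathbb B$, each $u\in D^\circ$ satisfies $\max_K|x^\top u|\le1$ and $|u|_2\le p^{-1/2}$.
We take $v=(0,u^\top)^\top$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:red}}

\begin{proof}
We write $h=h_j$, and we omit $x$ where it is fixed.

\emph{The coefficient.}
Taylor's theorem and the moment conditions on $\kappa$ give, for $x\in K$,
\begin{align}
\sup_{\tau\in\cT}|\kappa_h*Q^{(k)}(\tau)-Q^{(k)}(\tau)|\le Ch^\gamma.
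\label{eq:bias}
\end{align}
Since $z^\top\theta_{kj}=\psi_j*Q^{(k)}$, this gives $\Omega(\theta_{kj}(\tau))\le Ch^\gamma$ for $j\ge1$.
For $j=0$, the same bound holds because $|Q^{(k)}|\le L$ and $h_0$ is a constant.

\emph{The set $K_0$.}
Let $E_0(x)=\sup_{u\in I_2}|z^\top\check\beta(u)-Q(u|x)|$.
It exceeds the maximum over $T$ by at most $L/n$, so (\ref{eq:max}) gives
\begin{align}
\|E_0(X)\|_{L^q}\le Cb^3.
\label{eq:E0}
\end{align}
Let $K_0=\{x\in K:E_0(x)\le eCb^3\}$.
By (\ref{eq:markov}), $\mu(K_0)\ge1-n^{-5}$.
Fix $x\in K_0$, and put
\[
\Delta=\tilde Q-Q=\kappa_b*(z^\top\check\beta-Q)+(\kappa_b*Q-Q)\qquad\text{on }I_3.
\]
The $i$-th derivative of the first term is at most $Cb^{3-i}$ in absolute value.
The same holds for the second term when $i\le3$, because $Q''$ is Lipschitz and the first two moments of $\kappa$ vanish.
Hence
\begin{align}
|\Delta^{(i)}|\le Cb^{3-i},\qquad i=0,1,2,3.
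\label{eq:Delta}
\end{align}
Here and below, derivatives of Lipschitz functions are taken almost everywhere.
Since $b$ is small for $n\ge n_0$, we have $1/(2L)\le\tilde Q'\le2L$, $|\tilde Q''|+|\tilde Q'''|\le C$ and $\tilde Q(I_3)\subset Q(I_1)$.

\emph{The conditional mean.}
Put $g(u)=F(\tilde Q(u))-u$ and $\chi=g-\Delta/Q'$.
Then
\[
\Gamma:=\E[W|X=x]-Q=\Delta-(Q'+\Delta')g=-Q'\chi-\Delta'g .
\]
Clearly $|\chi|\le C|\Delta|$.
Using $f(Q)=1/Q'$ and $f'(Q)Q'=(1/Q')'$, we find
\begin{align*}
\chi'&=\{f(\tilde Q)-f(Q)\}\tilde Q'-(1/Q')'\Delta,\\
\chi''&=\{f'(\tilde Q)-f'(Q)\}\tilde Q'^2+f'(Q)\Delta'^2
+\{f(\tilde Q)-f(Q)\}\tilde Q''-(1/Q')''\Delta .
\end{align*}
Since $f$ and $f'$ are Lipschitz, (\ref{eq:Delta}) gives $|\chi^{(i)}|\le Cb^3$ for $i\le2$.
It follows that $|g^{(i)}|\le Cb^{3-i}$ and, by the product rule, that $|(\Delta'g)^{(i)}|\le Cb^{5-i}$ for $i\le2$.
Thus $\Gamma'$ is Lipschitz, and $|\Gamma^{(i)}|\le Cb^3$ for $i\le2$.
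Integration by parts now gives
\[
R(x):=\E[V_{kj}(\tau)|X=x]-z^\top\theta_{kj}(\tau)=\psi_j*\Gamma^{(k)}(\tau).
\]
As $\int|\psi_j|\le C$, we obtain $|R(x)|\le Cb^3$.

\emph{The noise.}
We have $\zeta=\E[G|X]-G$, where
\[
G=\int\psi_j^{(k)}(\tau-u)\,\tilde Q'(u)\,\ind\{Y\le\tilde Q(u)\}\,du .
\]
The integrand is supported in an interval $[u_-,u_+]\subset I_3$ of length at most $4h$.
If $Y>\tilde Q(u_+)$, then $G=0$.
If $Y\le\tilde Q(u_-)$, then $G=\psi_j*\tilde Q^{(k+1)}(\tau)$, so $|G|\le C$.
On the remaining event $A$ we have $|G|\le Ch^{-k}$.
Since $f\le L$ and $\tilde Q'\le2L$, we conclude that
\begin{align}
|G|\le C(1+h^{-k}\ind_A),\qquad P(A|X=x)\le8L^2h.
\label{eq:G}
\end{align}
This gives both bounds on $\zeta$.
\end{proof}

From now on we set $R=\zeta=G=\ind_A=0$ when $X\notin K_0$.
With probability at least $1-n^{-4}$, all covariates of the second half lie in $K_0$.
On that event, $V=Z^\top\theta+R+\zeta$ for every observation of that half.

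\subsection*{Proofs of Theorems~\ref{th:f} and~\ref{th:m}}

We need three lemmas.
The pilot is fixed as in Lemma~\ref{lem:red}.

\begin{lemma}
\label{lem:noise}
Suppose that (\ref{eq:rad}) holds and $\ell\le\sqrt n$.
With probability at least $1-n^{-2}$, the vector $\xi=\Pn_2\zeta Z$ satisfies $N(\xi)\le\lambda_{kj}/2$ for all $k\le2$, $j\le J$ and $\tau\in T\cap\cT$.
\end{lemma}

\begin{proof}
Fix $k,j,\tau$, and let $h=h_j$ and $\pi=\min(1,8L^2h)$.
By (\ref{eq:G}) and extra randomization, we can attach to each observation a variable $B_i\in\{0,1\}$ with $B_i\ge\ind_{A_i}$ and $P(B_i=1|X_i)=\pi$.
Then the sequence $(B_i)$ is independent of the sequence $(X_i)$.
We symmetrize given the covariates and then apply the contraction principle given the data and the $B_i$.
This gives
\begin{align*}
\Bigl\|N\Bigl(\sum_i\zeta_iZ_i\Bigr)\Bigr\|_{L^q}
&\le2\Bigl\|N\Bigl(\sum_i\epsilon_iG_iZ_i\Bigr)\Bigr\|_{L^q}
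\le C\Bigl\|N\Bigl(\sum_i\epsilon_i(1+h^{-k}B_i)Z_i\Bigr)\Bigr\|_{L^q}\\
&\le C\ell^3\Bigl(\sqrt n+h^{-k}\Bigl\|\sum_iB_i\Bigr\|_{L^q}^{1/2}\Bigr),
\end{align*}
where the last step uses (\ref{eq:rad}) given $(B_i)$.
By Bernstein's inequality, $\|\sum_iB_i\|_{L^q}\le C(n\pi+q)\le Cnh$, since $h\ge cn^{-1/2}$.
Hence $\|N(\xi)\|_{L^q}\le C\lambda_{kj}/\ell$.
Now use (\ref{eq:markov}) and a union bound over the $O(n\log n)$ triples $(k,j,\tau)$.
\end{proof}

\begin{lemma}
\label{lem:lasso}
Let $V_i=Z_i^\top\theta+R_i+\zeta_i$, with $|R_i|\le\bar R$, and suppose that $\xi=\Pn_2\zeta Z$ satisfies $N(\xi)\le\lambda/2$.
Then
\begin{align}
\|\theta^{\rm pen}-\theta\|_n\le2\bar R+2\min\{\Omega(\theta),\sqrt{\lambda\Omega(\theta)}\}.
\label{eq:slow}
\end{align}
This remains true if (\ref{eq:pen}) is restricted to a convex set that contains $0$ and $\theta$.
If moreover $\hat\Sigma\succeq\Sigma/2$, then
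\begin{align}
\|\hat\theta-\theta\|_n\le4\bar R+2\min\{\Omega(\theta),\sqrt{\lambda\Omega(\theta)},\lambda\sqrt d\}.
\label{eq:fast}
\end{align}
\end{lemma}

\begin{proof}
Up to an additive constant, the objective in (\ref{eq:pen}) is
\[
\tfrac12\Pn_2\{Z^\top(\vartheta-\theta)-R\}^2+\Pi(\vartheta),\qquad
\Pi(\vartheta)=\lambda\Omega(\vartheta)-\xi^\top\vartheta .
\]
The function $\Pi$ is positively homogeneous, and $0\le\Pi\le2\lambda\Omega$.
Comparing $\theta^{\rm pen}$ with $\theta$ gives $\Pn_2\{Z^\top(\theta^{\rm pen}-\theta)-R\}^2\le\bar R^2+4\lambda\Omega(\theta)$.
Thus $\|\theta^{\rm pen}-\theta\|_n\le2\bar R+2\sqrt{\lambda\Omega(\theta)}$.
Next, the left derivative of the objective along $t\theta^{\rm pen}$ at $t=1$ is not positive.
This gives $\|\theta^{\rm pen}\|_n^2\le\Pn_2(Z^\top\theta^{\rm pen})(Z^\top\theta+R)$, so $\|\theta^{\rm pen}\|_n\le\Omega(\theta)+\bar R$.
As $\|\theta\|_n\le\Omega(\theta)$, (\ref{eq:slow}) follows.

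Let $\theta^\circ=\theta^{\rm LS}-\hat\Sigma^{-1}\xi=\theta+\hat\Sigma^{-1}\Pn_2ZR$.
Then $\|\theta^\circ-\theta\|_n\le\bar R$, and $\|\theta^\circ-\theta^{\rm LS}\|_n^2=\xi^\top\hat\Sigma^{-1}\xi\le2dN(\xi)^2\le\lambda^2d$.
So $\theta^\circ$ lies in the ball onto which (\ref{eq:proj}) projects.
Therefore $\|\hat\theta-\theta^\circ\|_n\le\min\{\|\theta^{\rm pen}-\theta^\circ\|_n,2\lambda\sqrt d\}$, which gives (\ref{eq:fast}).
\end{proof}

\begin{lemma}
\label{lem:assemble}
Assume also A3, and fix $k$.
Suppose that $\|\hat\theta_{kj}(\tau)-\theta_{kj}(\tau)\|\le\omega$ for all $j\le J$ and $\tau\in T\cap\cT$, where $\omega\ge b^3$.
Then the output of Algorithm~\ref{alg} satisfies $\cL_k\le C\ell^{4-k}\omega$.
\end{lemma}

\begin{proof}
Let $E_k(x)=\sup_{\tau\in\cT}|z^\top\hat\beta_k(\tau)-Q^{(k)}(\tau|x)|$.
We have $\sum_{j\le J}\psi_j=\kappa_{h_J}$, $J\le C\ell$ and $h_J^\gamma\le n^{-1/2}\le\omega$.
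By (\ref{eq:bias}), $\|\hat\beta_k(\tau)-\beta^{(k)}(\tau)\|\le C\ell\omega$ at the grid points.
Since $Q^{(k)}$ is $L$-Lipschitz, (\ref{eq:max}) gives
\begin{align}
\|E_k(X)\|_{L^2(\mu)}\le C\ell^2\omega.
\label{eq:Ek}
\end{align}

Let $k=1$ and $y=Q(\tau|x)$ with $\tau\in\cT$.
By the definition of $\hat u$, $|z^\top\check\beta(\hat u)-y|\le E_0(x)$.
Hence $|Q(\hat u|x)-y|\le2E_0(x)$ and $|\hat u-\tau|\le2LE_0(x)$.
Since $Q'\ge1/L\ge1/\ell$,
\[
|\hat f(y|x)-f(y|x)|\le L\ell\,|z^\top\hat\beta_1(\hat u)-Q'(\tau|x)|\le L\ell\{E_1(x)+2L^2E_0(x)\}.
\]

Let $k=2$.
The function minimized by $\hat\tau$ is linear between grid points, so $\hat\tau$ minimizes it over all of $\cT$.
Hence $\int_{\tau_m}^{\hat\tau}z^\top\hat\beta_2(u)\,du\le0$, and A3 gives
\[
\frac{(\hat\tau-\tau_m)^2}L\le\int_{\tau_m}^{\hat\tau}\{Q''(u|x)-z^\top\hat\beta_2(u)\}\,du\le|\hat\tau-\tau_m|\,E_2(x).
\]
Thus $|\hat m(x)-m(x)|\le E_0(x)+L|\hat\tau-\tau_m|\le E_0(x)+L^2E_2(x)$.
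In both cases, (\ref{eq:E0}) and (\ref{eq:Ek}) finish the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:f} and~\ref{th:m}]
We condition on a first half for which the bound of Lemma~\ref{lem:pilot} holds.
Then Lemma~\ref{lem:red} applies with $b^3=\ell^2\sqrt{p/n}$, and (\ref{eq:rad}) holds by Lemma~\ref{lem:geom}.
By \cite[Theorem 1.1]{oliveira}, the fourth moment bound in A0 implies that $\hat\Sigma\succeq(1-C\sqrt{(d+\ell)/n})\Sigma\succeq\Sigma/2$ with probability at least $1-n^{-2}$.
By Lemmas~\ref{lem:noise} and~\ref{lem:lasso}, with overall probability at least $1-1/n$,
\[
\|\hat\theta_{kj}(\tau)-\theta_{kj}(\tau)\|
\le Cb^3+C\min\bigl\{h_j^\gamma,\ (\lambda_{kj}h_j^\gamma)^{1/2},\ \lambda_{kj}\sqrt d\bigr\}
\]
for all $k$, $j$ and $\tau\in T\cap\cT$.

Put $\sigma=(nh_j^{2\alpha+1})^{-1/2}$.
Then $\lambda_{kj}=\ell^4h_j^\gamma\sigma$ and $h_j^\gamma=n^{-a}\sigma^{-2a}$.
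The minimum above is therefore at most
\begin{align}
\ell^4n^{-a}\min\bigl\{\sigma^{-2a},\ \sigma^{1/2-2a},\ \sigma^{1-2a}\sqrt d\bigr\}.
\label{eq:scale}
\end{align}
If $\sigma\ge1$, the first entry is at most $1$.
If $1/d\le\sigma\le1$, the second is at most $d^{(2a-1/2)_+}$.
If $\sigma\le1/d$, the third is at most $d^{2a-1/2}$, because $a<1/2$.
So Lemma~\ref{lem:assemble} applies with $\omega=C\ell^4r_k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}}

We use Fano's inequality in the following form.
Let $P_v$, $v\in\cV$, be at least $16$ laws of $(X,Y)$, and suppose that $n\KL(P_v\|P_*)\le\frac14\log|\cV|$ for all $v$ and some law $P_*$.
Suppose that the losses of any estimate under two distinct $P_v$ add up to at least $2r$.
Then every estimator has loss at least $r$ with probability at least $1/2$ under some $P_v$.

Let $f_0$, $F_0$ and $Q_0(\tau)=\log\{\tau/(1-\tau)\}$ belong to the logistic distribution.
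We have $Q_0'\ge4$ and $Q_0'''\ge32$ on $(0,1)$, $Q_0''(1/2)=0$, and $Q_0'''\le48$ on $[3/8,5/8]$.

\begin{lemma}
\label{lem:shift}
Assume A0.
Over the laws $Q(\tau|x)=Q_0(\tau)+z^\top v$, where $v$ ranges over a subspace of dimension $1\le s\le2n$, the minimax error is at least $c\sqrt{s/n}$ for $k=1,2$.
\end{lemma}

\begin{proof}
These laws satisfy A1--A3 for $L\ge L_0$.
Let $t=c\sqrt{s/n}$ with $c$ small.
Choose $16^s$ vectors of the subspace with $\|v\|\le t$ and pairwise distances at least $t/16$.
Since $(-\log f_0)''\le1/2$, the divergence from the unshifted law is at most $t^2/4$, so the condition in Fano's inequality holds.

The modal function is $z^\top v$, which settles $k=2$.
For $k=1$, fix $v\ne v'$, and let $w=z^\top(v'-v)$ and $y=z^\top v+1/4$.
If $|w|\le1/8$, then under both laws $y$ is a quantile of level in $[0.4,0.6]\subset\cT$.
The two densities at $y$ then differ by $|f_0(1/4)-f_0(1/4-w)|\ge c|w|$.
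By (\ref{eq:trunc}), the two losses add up to at least $ct$.
\end{proof}

\begin{lemma}
\label{lem:bump}
Let $\cV$ be a set of at least $16$ vectors with $\Omega(v)\le1$, $\|v\|\le t$ and pairwise distances at least $\delta$.
Let $0<H_0\le\min(\log|\cV|,nt^2)$.
Then
\[
\cM_k(\mu,K)\ge c\,\delta\,\{H_0/(nt^2)\}^{a_k},
\]
and this holds already over laws with $\beta(1/2)=0$.
\end{lemma}

\begin{proof}
Fix a $C^\infty$ function $\varphi$, supported in $[-1,1]$, with $\varphi(u)=u+u^2/2$ for $|u|\le1/2$.
For $h\le1/4$, $|w|\le1$ and a small constant $c_0\le1$, let
\[
Q_w(\tau)=Q_0(\tau)+c_0h^{\alpha+1}w\,\varphi\Bigl(\frac{\tau-1/2}h\Bigr).
\]
The $C^\alpha$-norm of $Q_w'-Q_0'$ is at most $Cc_0$.
As $\alpha\ge2$, we may assume that $Q_w'\ge3$ and $Q_w'''\ge31$ on $(0,1)$.
So $Q_w$ is the quantile function of a density $f_w$ with a unique mode $m_w=Q_w(u_w)$.
For $|\tau-1/2|\le h/2$ we have $Q_w''=Q_0''+c_0h^{\alpha-1}w$.
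Hence $|u_w-1/2|\le c_0h^{\alpha-1}/32$, and A2 and A3 hold for $L\ge L_0$.

By implicit differentiation,
\[
\frac{dm_w}{dw}=-c_0h^{\alpha-1}\frac{Q_w'(u_w)}{Q_0'''(u_w)}
+c_0h^{\alpha+1}\varphi\Bigl(\frac{u_w-1/2}h\Bigr)
\le-c_0h^{\alpha-1}\Bigl(\frac1{16}-\frac{h^2}{16}\Bigr).
\]
Moreover, $Q_w(1/2)=0$ and $f_w(0)=1/(4+c_0h^\alpha w)$.
Therefore
\begin{align}
|f_w(0)-f_{w'}(0)|\ge\frac{c_0h^\alpha}{32}|w-w'|,\qquad
|m_w-m_{w'}|\ge\frac{c_0h^{\alpha-1}}{32}|w-w'|.
\label{eq:sep}
\end{align}

Let $\Lambda=f_0(Q_w)Q_w'$, the derivative of $F_0\circ Q_w$.
It has integral one, it equals one outside $[1/2-h,1/2+h]$, and $|\Lambda-1|\le Cc_0h^\alpha|w|\le1/2$.
Thus
\begin{align}
\KL(f_w\|f_0)=-\int_0^1\log\Lambda\le\int_0^1(\Lambda-1)^2\le Cc_0^2h^{2\alpha+1}w^2.
\label{eq:kl}
\end{align}

Now let $P_v$ have $Q(\cdot|x)=Q_w$ with $w=z^\top v$.
This is linear in $z$, and $|w|\le1$ on $K$.
Take $h=\frac14\{H_0/(nt^2)\}^{1/(2\alpha+1)}$.
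By (\ref{eq:kl}), $n\KL(P_v\|\mu\otimes f_0)\le H_0/4$ if $c_0$ is small.
By (\ref{eq:sep}), the losses under two distinct $P_v$ add up to at least $ch^\gamma\delta$.
Fano's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound follows from Theorems~\ref{th:f} and~\ref{th:m}.
Lemma~\ref{lem:shift} gives $\cM_k\ge c\sqrt{p/n}$.
Lemma~\ref{lem:bump}, with the $17$ vectors $(i/8,0,\dots,0)^\top$, $|i|\le8$, and $t=H_0=1$, gives $\cM_k\ge cn^{-a}$.

If $p^2\le n$, apply Lemma~\ref{lem:bump} to the vectors of Lemma~\ref{lem:geom}(ii), with $t=p^{-1/2}$ and $H_0=p$.
This gives
\[
\cM_k\ge cp^{-1/2}(p^2/n)^a=cn^{-a}p^{2a-1/2}.
\]
If $p^2>n$, then $p^{-1/2}(p^2/n)^a\le\sqrt{p/n}$, so this bound holds as well.
The three bounds together give $\cM_k\ge cr_k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:general}}

\begin{proof}
The vectors $(it/8,0,\dots,0)^\top$, $|i|\le8$, and a volume comparison show that $\log17\le H(t)\le d\log17$.
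In particular, $\eta:=\eta_k\ge n^{-a}$.

\emph{Lower bound.}
Lemma~\ref{lem:shift} gives $c\sqrt{p/n}$.
If $H(t)\le nt^2$, Lemma~\ref{lem:bump} with $\delta=t/8$ and $H_0=H(t)$ gives $ct^{1-2a}(H(t)/n)^a$.
If $H(t)>nt^2$, then $t^{1-2a}(H(t)/n)^a\le\sqrt{H(t)/n}\le C\sqrt{p/n}$.

\emph{Nets.}
Let $\mathcal B=\{\Omega\le1\}$.
Since $\|v\|\le\Omega(v)$, the set $\{0\}$ is a $1$-net of $\mathcal B$.
Given a $t$-net in $\mathcal B$, replace each of its points $v$ by a maximal $t/2$-separated subset of $\{v'\in\mathcal B:\|v'-v\|\le t\}$.
This produces a $t/2$-net.
Each such subset has at most $e^{H(t)}$ points, as one sees from the map $v'\mapsto(v'-v)/2\in\mathcal B$.
By the definition of $\eta$, $H(t)\le n\eta^{1/a}t^{2-1/a}$, and the exponent of $t$ is negative.
Summing over dyadic radii, we find that for each $t\le1$ the set $\mathcal B$ has a $t$-net of log-cardinality at most $Cn\eta^{1/a}t^{2-1/a}$.

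\emph{Upper bound.}
Condition on the pilot as before, and fix $j$ and $\tau$.
Let $h=h_j$, and let $M=Ch^\gamma$ be the bound on $\Omega(\theta)$ in Lemma~\ref{lem:red}.
If $M\le\eta$, we put $\hat\theta=0$, and then $\|\hat\theta-\theta\|\le\eta$.

Otherwise, let $\hat\theta$ minimize $\Pn_2(V-Z^\top\vartheta)^2$ over an $\eta$-net $\mathcal N\subset M\mathcal B$ of $M\mathcal B$ with
\[
\log|\mathcal N|\le Cn\eta^2M^{1/a-2}\le Cn\eta^2h^{2k-1}.
\]
Since $M>\eta\ge n^{-a}$, we have $h\ge cn^{-1/(2\alpha+1)}$, and hence $h^{1-2k}/n\le Cn^{-2a}\le C\eta^2$.
Therefore
\begin{align}
h^{1-2k}(\log|\mathcal N|+\ell)/n\le C\ell\eta^2.
\label{eq:net}
\end{align}
For $\vartheta\in\mathcal N$, let $U=Z^\top(\vartheta-\theta)$, so that $|U|\le2M\le C$.
The excess squared loss is $\Psi_\vartheta=U^2-2U(R+\zeta)$.
By Lemma~\ref{lem:red},
\begin{gather*}
|\Psi_\vartheta|\le Ch^{1-2k},\qquad
\E\Psi_\vartheta^2\le Ch^{1-2k}\|\vartheta-\theta\|^2,\\
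\bigl|\E\Psi_\vartheta-\|\vartheta-\theta\|^2\bigr|\le Cb^3\|\vartheta-\theta\|.
\end{gather*}
Bernstein's inequality, a union bound and (\ref{eq:net}) show that, with probability at least $1-n^{-5}$,
\[
\bigl|\Pn_2\Psi_\vartheta-\|\vartheta-\theta\|^2\bigr|\le\tfrac12\|\vartheta-\theta\|^2+C(b^6+\ell\eta^2)
\qquad\text{for all }\vartheta\in\mathcal N.
\]
Comparing $\hat\theta$ with a point of $\mathcal N$ within $\eta$ of $\theta$, and using $b^3\le\ell^2\eta$, we get $\|\hat\theta-\theta\|\le C\ell^2\eta$.
A union bound over $(j,\tau)$ and Lemma~\ref{lem:assemble} finish the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:blind}}

\begin{proof}
Let $\mu_0$ be uniform on $\sqrt{p+2}\,\mathbb B$, which is isotropic.
For a unit vector $u$, let
\[
K_u=\{x\in\sqrt{p+2}\,\mathbb B:\ |x^\top u|\le C_1\ell\}.
\]
By Lemma~\ref{lem:quoted}(i) and (\ref{eq:markov}), we can choose $C_1$ so that $\mu_0(K_u)\ge1-n^{-5}$.
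Under $P_u$, let $X$ be uniform on $K_u$, and let $Q(\cdot|x)=Q_w$ as in the proof of Lemma~\ref{lem:bump}, with
\[
w=x^\top u/(C_1\ell),\qquad h=\tfrac14(p/n)^{1/(2\alpha+1)}.
\]
Let $u$ range over $16^p$ unit vectors with pairwise distances at least $c$, which exist for $p\ge2$.
By (\ref{eq:kl}), for small $c_0$,
\[
n\KL(P_u\|\mu_0\otimes f_0)\le-n\log\mu_0(K_u)+Cc_0^2p\le\tfrac14\log16^p .
\]
The uniform law on $K_u$ is at least $\mu_0$ on $K_u$.
By (\ref{eq:sep}), the losses under $P_u$ and $P_{u'}$ therefore add up to at least
\[
ch^\gamma\ell^{-1}\Bigl(\int_{K_u\cap K_{u'}}\{x^\top(u-u')\}^2\,d\mu_0\Bigr)^{1/2}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:quoted}(i), the integral is at least $(1-Cn^{-5/2})|u-u'|_2^2\ge c$.
Fano's inequality gives the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:sparse}}

\begin{proof}
Here $\Omega=|\cdot|_1$ and $N\le\sqrt L\,|\cdot|_\infty$.
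Khintchine's inequality, applied given the covariates, yields
\begin{align}
\Bigl\|\,\Bigl|\sum_{i\le m}\epsilon_iZ_i\Bigr|_\infty\Bigr\|_{L^q}\le d^{1/q}\sqrt{qm}\le C\sqrt{\ell m}.
\label{eq:khin}
\end{align}
So (\ref{eq:rad}) holds.
The proofs of Theorems~\ref{th:f} and~\ref{th:m} used the design only through A0 and (\ref{eq:rad}).
If $p\le\sqrt n$, they apply and give the upper bound, since then $r_k\le2r_k^{(s)}$.
For the rest of the upper bound, let $p>\sqrt n$.

\emph{The pilot.}
Let $\lambda_0=\ell/\sqrt n$, $t=s\lambda_0^2+\lambda_0$, and
\[
\mathcal C=\{u:\ \lambda_0|u|_1\le18L^2t,\ \ \|u\|^2/(8L)\le18L^2t\}.
\]
Since $t\to0$, (\ref{eq:curv}) holds on $\mathcal C$.
Fix $\tau\in T$.
By (\ref{eq:markov}), (\ref{eq:contr}) and (\ref{eq:khin}), with probability at least $1-n^{-5}$,
\[
\sup_{u\in\mathcal C}|\Pn_1\Phi_u-\E\Phi_u|\le Ct/\sqrt\ell\le9L^2t .
\]
By A2, $|\beta(\tau)-\beta(1/2)|_1\le L$.
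As $\beta(1/2)$ has at most $s$ nonzero entries and $|u|_2\le\sqrt L\|u\|$,
\[
|\beta(\tau)+u|_1-|\beta(\tau)|_1\ge|u|_1-2\sqrt{Ls}\,\|u\|-2L .
\]
Also $2\lambda_0\sqrt{Ls}\,\|u\|\le\|u\|^2/(8L)+8L^2s\lambda_0^2$.
Hence, for $u\in\mathcal C$, the penalized objective at $\beta(\tau)+u$ exceeds its value at $\beta(\tau)$ by at least
\[
\|u\|^2/(8L)+\lambda_0|u|_1-17L^2t .
\]
This is positive on the boundary of $\mathcal C$.
By convexity and a union bound, $\max_T\|\check\beta-\beta\|\le C\sqrt t\le Cb^3/\ell$ with probability at least $1-2n^{-4}$.
Since $b^3\le2\ell^{-1/2}$, Lemmas~\ref{lem:red} and~\ref{lem:noise} apply.

\emph{The second stage.}
We have $|\theta|_1\le C\le\ell$, so (\ref{eq:slow}) holds.
We use the first two entries of (\ref{eq:scale}), together with $\sigma\ge n^{-1/2}$, to get
\[
\|\hat\theta-\theta\|_n\le Cb^3+C\ell^4n^{-\min(a,1/4)}\le C\ell^4r_k^{(s)} .
\]
By Hoeffding's inequality, all entries of $\hat\Sigma-\Sigma$ are at most $C\sqrt{\ell/n}$ in absolute value with probability at least $1-n^{-2}$.
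Since $|\hat\theta-\theta|_1\le2\ell$, this gives $\|\hat\theta-\theta\|^2\le\|\hat\theta-\theta\|_n^2+C\ell^{5/2}n^{-1/2}$.
As $r_k^{(s)}\ge n^{-1/4}$, Lemma~\ref{lem:assemble} applies with $\omega=C\ell^4r_k^{(s)}$.

\emph{Lower bound.}
Lemma~\ref{lem:shift}, applied to $s$ coordinates, gives $c\sqrt{s/n}$.
Let $p'=p\wedge\lfloor\sqrt n\rfloor$.
Take the vectors of Lemma~\ref{lem:geom}(ii) for the cube $[-1,1]^{p'}$, and extend them by zeros.
Lemma~\ref{lem:bump}, whose laws have $\beta(1/2)=0$, then gives $cn^{-a}(p')^{2a-1/2}$.
It also gives $cn^{-a}$, as in the proof of Theorem~\ref{th:main}.
Together, these three bounds give $c\,r_k^{(s)}$.
\end{proof}

\end{document}
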